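# WILKS' THEOREM FOR NONSMOOTH M-TYPE SERIES REGRESSION WITH NEARLY $n^{2/3}$ TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the fixed-design model $Y_i=x_i^\top\beta_0+g(t_i)+e_i$, let $g$ be expanded in a finite series, and let all $k$ coefficients be fitted with a convex Lipschitz loss, such as the absolute, quantile or Huber loss. The errors are i.i.d., with a density that has two bounded derivatives near the set where the loss is curved. They need neither moments nor symmetry. We study the likelihood-ratio-type statistic for $r$ linear restrictions, where $r$ is at least a fixed fraction of $k$. Its null distribution is asymptotically $\chi^2_r$ for every design whose largest leverage $h$ satisfies $kh^2\log^2(1/h)\to0$. For balanced designs this holds when $k^{3/2}\log n/n\to0$. An example shows that at most the logarithm can be removed. In the same example the Wald statistic, for one choice of minimizer, diverges as soon as $k^2/n\to\infty$. The local power is obtained under a slightly stronger logarithmic condition.

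*Key words and phrases:* Brascamp–Lieb inequality, leverage, M-estimation, quantile regression, semiparametric regression model, Wilks phenomenon.

## 1. Introduction

We work with observations

$$Y_i=x_i^\top\beta_0+g(t_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $(x_i,t_i)$ are nonrandom, $\beta_0\in R^p$, $g$ is unknown, and the $e_i$ are i.i.d. Gao and Shi (1997) replaced $g$ by a series of $q$ terms and estimated the $k=p+q$ coefficients with a convex, possibly nondifferentiable, loss. They proposed a Wald test of $g=g_0$. Their normal limit assumes $k^3h\to0$, where $h$ is the largest leverage. Since $h\ge k/n$, this forces $k=o(n^{1/4})$. The restriction matters because the number of terms determines what the test can detect. On an interval, a rate-optimal test against departures of smoothness $\nu$ uses about $n^{2/(4\nu+1)}$ terms (Ingster (1993)).

Much more is known for smooth criteria. Hong and White (1995) treated least squares series tests. For smooth scores and under design conditions, Portnoy (1985) obtained the Wald limit when $(k\log n)^{3/2}/n\to0$; see also Mammen (1989). The order $n^{2/3}$ also appears for likelihood ratios in exponential families (Portnoy (1988)) and in classical multivariate tests (He et al. (2021)).

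Likelihood-ratio-type M-tests in fixed dimension go back to Schrader and Hettmansperger (1980), Koenker and Bassett (1982), and Bai, Rao and Wu (1992). In growing dimension, the distribution theory known to me for discontinuous scores and general designs needs at least $k^3/n\to0$. See Welsh (1989), He and Shao (2000), Spokoiny (2012) and Belloni et al. (2019).

A better Bahadur representation does not by itself close the gap. For quantile loss the optimal remainder, obtained for local bases by Cattaneo, Feng and Shigida (2025), has relative size about $h^{1/4}$. Inserting it in a quadratic statistic leaves an error bound $kh^{1/4}$. For balanced designs this is $o(k^{1/2})$ only when $k^3/n\to0$. Moreover, second-order terms of size $kh^{1/2}$ are really present, and they can destroy the Wald limit.

We prove that these terms cancel in the minimized criterion, for every convex Lipschitz loss and every design, provided the error density is smooth. The remaining bias is at most of order $kh\log(1/h)$. Thus Wilks' theorem for nonsmooth losses holds in the range known for smooth ones.

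The proof adds a small Gaussian linear term to the criterion and bounds the exact density of the perturbed estimate. It then replaces the observations gradually by Gaussian ones. Several ingredients are borrowed:

- the exact density and its exponential tilt, from Field (1982) and Skovgaard (1990);
- the use of an exact density to get past the Bahadur rate, from Portnoy (2012), who worked in fixed dimension;
- the Brascamp–Lieb bound on a Fourier integral, from Ball (1989);
- interpolation between diluted and Gaussian models, as in Dembo, Montanari and Sen (2017);
- leave-one-out analysis, as in El Karoui et al. (2013).

Section 2 states the results. Section 3 deals with two unknown constants in the statistic. The Appendix contains the assumption and the proofs.

## 2. Main Results

### 2.1. The null distribution

Let $\mu_i=x_i^\top\beta_0+g(t_i)$. Let $V\subset R^n$ be the span of the linear regressors and the series terms, with dimension $k$ and orthogonal projection $P_V$. Put $h=\max_i(P_V)_{ii}$ and $\ell=h\log(1/h)$.

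After any known offset has been subtracted, the null hypothesis is $\mu\in V_0$. Here $V_0\subset V$ is a subspace with projection $P_0$, and $r=k-\dim V_0\ge1$. For example, $g=g_0$ corresponds to taking $V_0$ to be the span of the linear regressors. All of these objects may depend on $n$.

Let $\rho$ be the loss and $\psi$ its score. Put $\Psi(x)=E\psi(e_1+x)$, $A=\Psi'(0)$ and $\sigma^2=E\psi(e_1)^2$, and write $\psi(e)=(\psi(e_1),\dots,\psi(e_n))^\top$. The statistic is

$$\Lambda=\frac{2A}{\sigma^2}\{\mathcal D(V_0)-\mathcal D(V)\},\qquad \mathcal D(U)=\min_{v\in U}\sum_{i=1}^n\rho(Y_i-v_i).\tag{2}$$

**Theorem 2.1.** *Let Assumption A.1 hold, let $\mu\in V_0$, and let $kh^2\to0$. Then*

$$\Lambda=\sigma^{-2}\|(P_V-P_0)\psi(e)\|^2+O_p\big(k\ell+k^{1/2}\ell^{1/4}\big).\tag{3}$$

*If also $k^2\ell^2+k\ell^{1/2}=o(r)$, then*

$$\sup_x|\Pr(\Lambda\le x)-\Pr(\chi^2_r\le x)|\to0.\tag{4}$$

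*In particular, (4) holds if $\liminf r/k>0$ and $kh^2\log^2(1/h)\to0$.*

**Remark 2.1.** (i) The design enters only through $k$ and $h$. No orthogonality between the two groups of regressors is needed, and the basis need not be local. When $h=O(k/n)$, the last condition follows from $k^{3/2}\log n/n\to0$.

(ii) Assumption A.1 asks more of the loss and the errors than Gao and Shi did: the score is bounded and the density is smooth. The theorem is aimed at hypotheses with many restrictions, and no optimality is claimed when $r/k\to0$.

### 2.2. Approximation error and local power

**Theorem 2.2.** *Let Assumption A.1 hold, with $k\to\infty$, $\liminf r/k>0$ and $kh^2\log^4k\to0$. Suppose that $\mu-d\in V_0$ for a vector $d$ with $\max_i|d_i|\to0$ and $\|d\|^2=O(k^{1/2})$. Then*

$$\frac{\Lambda-r-A^2\sigma^{-2}\|(P_V-P_0)d\|^2}{(2r)^{1/2}}\to_DN(0,1).\tag{5}$$

**Remark 2.2.** (i) The vector $d$ need not belong to $V$. A uniformly small approximation error with $\|d\|^2=o(k^{1/2})$ therefore leaves the level unchanged.

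(ii) Take $p$ fixed, $q\asymp n^{2/(4\nu+1)}$ and $h=O(q/n)$. Then (5) gives the power against uniformly small departures of root mean square size $n^{-2\nu/(4\nu+1)}$, which is Ingster's separation rate. This choice of $q$ is admissible for every $\nu>1/2$. The conditions $k^4/n\to0$ and $k^3/n\to0$ would require $\nu>7/4$ and $\nu>5/4$.

### 2.3. Sharpness

Let $n=qm$ with $m$ even. Let $V$ consist of the vectors that are constant on each of $q$ blocks of size $m$, that is, splines of degree zero. Take $V_0=\{0\}$, $\mu=0$, $\rho(u)=|u|$, and errors uniform on $(-1,1)$. Assumption A.1 holds, with $A=\sigma^2=1$, $k=r=q$ and $h=1/m$.

**Theorem 2.3.** *In this example, let $q,m\to\infty$.*

(i) *We have $(2q)^{-1/2}\{\Lambda-q+q/(m+1)\}\to_DN(0,1)$. Hence (4) holds if and only if $kh^2\to0$.*

(ii) *Let $\hat v$ be the minimizer that selects, in each block, the end point of the median interval with the larger absolute value. If $kh\to\infty$, then the Wald statistic $(2q)^{-1/2}(\|\hat v\|^2-q)$ tends to $\infty$ in probability.*

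**Remark 2.3.** By (i), Theorem 2.1 is sharp for $r\asymp k$ up to its logarithm. I do not know whether the logarithm is needed. By (ii), a Wald theorem that covers every minimizer cannot go beyond $k\asymp n^{1/2}$. The statistic $\Lambda$ does not depend on the choice of minimizer.

## 3. Computational Aspects

Computing $\Lambda$ takes two convex fits, together with $A$ and $\sigma^2$. Mere consistency of estimates of these constants is not enough, because their errors must be $o_p(r^{-1/2})$. Let $\hat e_i$ be the residuals of the null fit, let $b=n^{-1/6}$, and put

$$\hat A=\frac1{2nb}\sum_i\{\psi(\hat e_i+b)-\psi(\hat e_i-b)\},\qquad\hat\sigma^2=\frac1n\sum_i\psi(\hat e_i)^2 .$$

**Proposition 3.1.** *Let the conditions for (4) hold. Suppose that $\dim V_0$ is fixed and $\max_i(P_0)_{ii}=O(1/n)$. Then (4) remains true with $\hat A,\hat\sigma^2$ in place of $A,\sigma^2$.*

## A. Appendix

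### A.1. Assumptions

**Assumption A.1.** The loss and the error law do not depend on $n$, and they satisfy the following.

(i) $\rho$ is convex and Lipschitz, and $\psi$ lies between its one-sided derivatives. Thus $d\psi$ is a finite measure.

(ii) For some $\eta_0>0$, the law of $e_1$ has a density $f$ on the $\eta_0$-neighbourhood of the support of $d\psi$, and $f,f',f''$ are bounded there.

(iii) $E\psi(e_1)=0$ and $A=\int f\,d\psi>0$.

For quantile loss, (ii) concerns only a neighbourhood of zero. Note that (iii) implies $\sigma^2>0$.

### A.2. Lemmas

Fix $n$, a vector $d\in R^n$, and a subspace $U$ of dimension $k_0\le k$. Its projection is $P=BB^\top$, where $B^\top B=I$, and $h_i=P_{ii}\le h$. In this section $k\ge1$ and $h$ are merely upper bounds, $\ell=h\log(1/h)$, and we assume

$$kh^2\le1,\qquad\sum_ih_i|d_i|\le kh,\qquad h+\max_i|d_i|\le c_0.\tag{6}$$

The constants $c_0,c,C$ depend only on $\rho$ and the error law. Define

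$$T=\max_{v\in U}\sum_i\{\rho(e_i+d_i)-\rho(e_i+d_i-v_i)-\Psi(d_i)v_i\}.\tag{7}$$

The maximum is attained, because $\Psi(d_i)$ lies strictly between $\inf\psi$ and $\sup\psi$.

**Lemma A.1.** *Under Assumption A.1 and (6), for $x\ge1$,*

$$\Pr\big\{|2AT-\|P\psi(e)\|^2|>x(k\ell+k^{1/2}\ell^{1/4})\big\}\le C(x^{-1}+h+kh^2).$$

The proof occupies the rest of this section.

**Reductions.** We may assume $k_0\ge1$ and discard indices with $h_i=0$. We may also assume that $\psi$ is smooth with a bounded derivative. Indeed, no constant below involves $\sup\psi'$. So we can mollify and recentre $\psi$, and let the bandwidth tend to zero with $n$ fixed. Then $A$, $\sigma^2$, $T$ and, almost surely, $\psi(e)$ converge.

For Lipschitz $\chi$ and $|x|\le\eta_0/2$,

$$\frac d{dx}E\chi(\psi(e_1+x))=\int\chi'(\psi(y))\psi'(y)f(y-x)\,dy.\tag{8}$$

Hence the first three derivatives of $E\chi(\psi(e_1+x))$ are bounded by $C$ times the variation of $\chi$ on the range of $\psi$.

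**An interpolating family.** We choose, in this order, a large $K\ge2A$, a small $\eta\le1$, a large $C_0$ and a small $c_0$. Put

$$\delta=C_0\ell,\qquad\epsilon_i=h_i+|d_i|,\qquad L=2\sup|\psi|,$$

so that $\sum_i h_i\epsilon_i\le2kh$. Let $\Pi v$ be $v$ clipped to $[-\eta,\eta]$, and let

$$H(v)=\int_0^v\Pi x\,dx,\qquad s_i(v)=\psi(e_i+d_i-\Pi v)-\Psi(d_i),\qquad S_i(v)=\int_0^vs_i .$$

For $t\in[\delta,1+\delta]$ put $\pi=1+\delta-t$ and $\tau=\sigma^2t/2$. Since $x\log(1/x)$ increases near zero,

$$\tau/h_i\ge\tfrac12\sigma^2C_0\log(1/h_i).\tag{9}$$

Take $\omega_i\sim\text{Bernoulli}(\pi)$ and $\xi',\xi''\sim N(0,\tau P)$, independent of each other and of $e$. Let $\xi=\xi'+\xi''$. For $v\in U$ define

$$\mathcal G_t(v)=\sum_i\Big\{\omega_iS_i(v_i)-tAH(v_i)-\frac K2(v_i-\Pi v_i)^2\Big\}+\langle\xi,v\rangle.\tag{10}$$

This function is strongly concave with modulus $tA$. Let $T_t$ be its maximum and $\hat v$ its maximizer. Let $\mathcal G^\circ$ be $\mathcal G_\delta$ with the terms $\delta AH(v_i)$ removed. Put $\bar\sigma^2=\pi\sigma^2+\tau$. Put $\bar A=(1+\delta)A$ for $\mathcal G_t$, and $\bar A=A$ for $\mathcal G^\circ$.

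**Tools.** The geometric Brascamp–Lieb inequality (Ball (1989)) states that, for nonnegative $\Omega_i$,

$$\int_U\prod_i\Omega_i(w_i)\,dw\le\prod_i\Big\{\int_R\Omega_i(h_i^{1/2}w)^{1/h_i}dw\Big\}^{h_i}.\tag{11}$$

Inserting Gaussian factors gives $E\prod_i\Omega_i(Z_i)\le\prod_i\{E\Omega_i(Z_i)^{1/h_i}\}^{h_i}$ for $Z\sim N(0,cP)$. Applied twice, this extends to functions $\Omega_i(Z_i,Z_i')$ of two independent such vectors.

We also use Talagrand's (1996) inequality $W_2^2\le2c\,\mathrm{KL}$ for the reference law $N(0,cI)$. The variational inequality for relative entropy, the Gaussian Poincaré inequality and the Efron–Stein inequality are used in the forms given by Boucheron, Lugosi and Massart (2013).

**Lemma A.2.** *Let $\hat v$ be a measurable maximizer of $\mathcal G_t$ or of $\mathcal G^\circ$. On an enlarged probability space there is $G\sim N(0,\bar\sigma^2\bar A^{-2}P)$, independent of $\xi'$, such that $\Gamma=G+\xi'/\bar A$ satisfies*

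$$E\|\hat v-\Gamma\|^2\le Ckh .$$

*Moreover, $\Pr(\max_i|\hat v_i|\ge\eta)\le C(h+kh^2)$.*

**Proof.** *Step 1: the density.* Condition on $\xi'=\bar Aa$. Let $\gamma_i$ be the derivative of the $i$th term in braces in (10), or in $\mathcal G^\circ$. Put $D_i=-\gamma_i'\ge0$ and $\tilde\gamma_i=\gamma_i-E\gamma_i$, so that $|\tilde\gamma_i|\le2L$.

The maximizer solves $P\gamma(v)+\bar Aa+\xi''=0$, where $\gamma(v)=(\gamma_i(v_i))_i$. By the area formula, its conditional density satisfies, for almost every $v\in U$,

$$\mathsf p(v)\le E\big[\det\{B^\top\mathrm{diag}(D_i(v_i))B\}\,\varphi_\tau(P\gamma(v)+\bar Aa)\big],$$

where $\varphi_\tau$ is the density of $\xi''$. Put $y=v-a$ and $\theta=\bar Ay/\bar\sigma^2\in U$. For $x\in U$,

$$\varphi_\tau(x)=(2\pi)^{-k_0}\int_U\prod_i\exp\{(\theta_i+\mathrm iw_i)x_i+\tau(\theta_i+\mathrm iw_i)^2/2\}\,dw .$$

(In factors $2\pi$, $\pi$ has its usual meaning.) Let $N_i=E(D_ie^{\theta_i\tilde\gamma_i})$, and let $M_i(w)>0$ be any majorant of $|Ee^{(\theta_i+\mathrm iw)\tilde\gamma_i}|$, all evaluated at $v_i$.

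Expand the determinant by the Cauchy–Binet formula, use independence, and take absolute values. Apart from nonrandom factors, this leaves

$$\sum_{|J|=k_0}\det(B_J)^2\prod_{i\in J}N_i\prod_{i\notin J}M_i=\det\{B^\top\mathrm{diag}(N_i/M_i)B\}\prod_iM_i\le\bar A^{k_0}\prod_iM_i\,e^{h_i\{N_i/(\bar AM_i)-1\}}.$$

The last step uses $\log\det Q\le\mathrm{tr}(Q-I)$. Let $\mathsf p_0$ be the density of $N(a,\bar\sigma^2\bar A^{-2}P)$. By (11) and $\sum h_i=k_0$,

$$\log\frac{\mathsf p(v)}{\mathsf p_0(v)}\le\sum_iJ_i,\qquad J_i=\frac{\bar\sigma^2\theta_i^2}2+h_i\log\Big\{\frac{\bar\sigma}{\sqrt{2\pi}}\int\Omega_i(h_i^{1/2}w)^{1/h_i}dw\Big\},\tag{12}$$

where

$$\Omega_i(w)=M_i(w)\exp\Big[\theta_i(\bar Aa_i+E\gamma_i)+\frac\tau2(\theta_i^2-w^2)+h_i\Big\{\frac{N_i}{\bar AM_i(w)}-1\Big\}\Big].$$

We now bound each $J_i$. Drop the subscript on $v,y,a,\theta,\gamma$, and put $\varrho=|y|+|a|$.

*Step 2: the case $\varrho>4\eta$.* By Hoeffding's lemma we may take $M_i=e^{2L^2\theta^2}$. By (8), $ED_i\le C$, so $N_i/M_i\le C$. Therefore

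$$J_i\le C_*\varrho^2-K\theta(v-\Pi v)+Ch_i\log(1/h),$$

where $C_*$ denotes constants that do not depend on $K$ or $\eta$.

If $|a|\le|y|/3$, then $|y|>3\eta$ and $y(v-\Pi v)\ge y^2/3$. In that case $J_i\le0$ for large $K$ and small $c_0$. Otherwise $|a|>\eta$ and $J_i\le Ca^4$.

*Step 3: the case $\varrho\le4\eta$.* The function $\mathcal K(z)=\log Ee^{z\tilde\gamma}$ is analytic and bounded on a fixed disc about zero. Hence we may take

$$M_i(w)=\exp\{\mathcal K(\theta)-\mathcal K''(\theta)w^2/2+C_*w^4\}\quad(|w|\le c),\qquad M_i(w)=e^{\mathcal K(\theta)}\quad(|w|>c).$$

Put $n_i=N_ie^{-\mathcal K(\theta)}/\bar A$. By (8), there are bounded coefficients $c_1,\dots,c_5$, not depending on $(y,a)$, such that

$$\begin{aligned}
E\gamma&=-\bar Av-(K-\bar A)(v-\Pi v)+c_1(\Pi v)^2+O(\varrho^3+\epsilon_i\varrho),\\
\tau+\mathcal K''(z)&=\bar\sigma^2+c_2\Pi v+c_3z+O(\varrho^2+\epsilon_i)\qquad(z\text{ real},\ |z|\le|\theta|),\\
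n_i&=1+c_4\Pi v+c_5\theta+O(\varrho^2+\epsilon_i).
\end{aligned}$$

The constants in the first two lines are of type $C_*$. For $|v|<\eta$, the third line follows from $E(D_i\tilde\gamma)=-\frac12\partial_v\mathrm{Var}\,\gamma$. For $|v|>\eta$ we have $n_i=K/\bar A$, so it holds with a constant depending on $\eta$ and $K$.

Consider the integral in (12), after removing the factor of the integrand that is free of $w$. On $|w|\le ch_i^{-1/2}$ the integrand is

$$\exp[-\{\tau+\mathcal K''(\theta)\}w^2/2+O\{h_i(w^2+w^4)\}].$$

For small $c$, this range contributes at most $[2\pi/\{\tau+\mathcal K''(\theta)\}]^{1/2}(1+Ch_i)$. The remaining range contributes at most

$$\int_{|w|>ch_i^{-1/2}}e^{-\tau w^2/2}dw\le Ch_i,$$

by (9) with $C_0$ large. Thus

$$J_i\le\frac{(\bar\sigma^2+\tau)\theta^2}2+\mathcal K(\theta)+\theta(\bar Aa+E\gamma)+h_i\Big\{n_i-1-\frac12\log\frac{\tau+\mathcal K''(\theta)}{\bar\sigma^2}+Ch_i\Big\}.$$

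The quadratic terms cancel, because $\theta\bar A(a-v)=-\bar\sigma^2\theta^2$. The term $-(K-\bar A)\theta(v-\Pi v)$ can be positive only when $|a|>\eta$, and it is then at most $Ca^4$. Combining the two cases,

$$J_i\le F_i(y,a)+Ca^4+Ch_i\epsilon_i,\qquad F_i=\{O_i(y,a)+C_*\varrho^4+C\epsilon_i\varrho^2\}1\{\varrho\le4\eta\}.\tag{13}$$

Here $O_i(-y,-a)=-O_i(y,a)$ and $|O_i|\le C_*(\varrho^3+h_i\varrho)$.

*Step 4: relative entropy.* Let $\mathcal H$ be the relative entropy of the law of $(\hat v-a,a)$ with respect to that of $(G,a)$, where now $a=\xi'/\bar A$ is random. It is finite by (12) and (13).

Put $X_i=2F_i(G_i,a_i)/h_i$ and $\bar\varrho_i=(|G_i|+|a_i|)/h_i^{1/2}$. The variable $\bar\varrho_i$ has uniformly Gaussian tails. We have three bounds:

- $EX_i\le C\epsilon_i$, because the odd part has mean zero;
- $|X_i|\le C\epsilon_i^{1/2}(1+\bar\varrho_i^4)$;
- $|X_i|\le1+c'\bar\varrho_i^2$, where $c'$ is as small as we wish if $\eta$ and $c_0$ are small.

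From $e^x\le1+x+x^2e^{|x|}$ we get $Ee^{X_i}\le1+C\epsilon_i$. Also $\sum Ea_i^4\le Ckh$. The variational inequality and the Gaussian form of (11) now give

$$\mathcal H\le E\sum_iF_i(\hat v_i-a_i,a_i)+Ckh\le\tfrac12\mathcal H+\tfrac12\sum_ih_i\log Ee^{X_i}+Ckh .$$

Hence $\mathcal H\le Ckh$. Talagrand's inequality, applied conditionally on $\xi'$, yields the coupling.

Finally, since $k\le h^{-2}$,

$$\Pr(\max_i|\Gamma_i|\ge\eta)\le2\sum_ie^{-c/h_i}\le Cke^{-c/(2h)}\le e^{-c''/h}.$$

The corresponding probability for $\hat v$ is therefore at most $(\mathcal H+\log2)h/c''$. ∎

**Lemma A.3.** $|ET_\delta-k_0\sigma^2/(2A)|\le Ck\ell$.

**Proof.** At $t=1+\delta$,

$$\mathcal G_t(v)=\langle\xi,v\rangle-\frac{\bar A}2\|v\|^2-\frac{K-\bar A}2\sum_i(v_i-\Pi v_i)^2.$$

Dropping the last sum gives an upper bound, and taking $v=\xi/\bar A$ gives a lower bound. Together they show that $ET_{1+\delta}=k_0\sigma^2/(2A)+O(kh)$. It therefore suffices to prove $|dET_t/dt|\le Ckh/t$.

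Realize $\xi$ as $t^{1/2}$ times a fixed Gaussian vector. The expectation is a polynomial in $\pi$, and the envelope theorem applies to its coefficients. Let $\zeta_i=\xi_i'/\tau$. Let $T_i^+$ and $T_i^-$ be the maxima when $\omega_i$ is set to 1 and to 0. Since $E\langle\xi,\hat v\rangle=2E\langle\xi',\hat v\rangle$,

$$\frac{d}{dt}ET_t=\sum_i\Big\{\frac{\sigma^2}2E(\hat v_i\zeta_i)-AEH(\hat v_i)-E(T_i^+-T_i^-)\Big\}.\tag{14}$$

Fix $i$ and drop the subscript on $s,S,\zeta,T^\pm$. Put

$$R^2=E(\hat v_i-\Gamma_i)^2,\qquad\mathcal E=(h_i\epsilon_i+R^2)/t,\qquad\kappa=h_i/\tau .$$

By (9), $\kappa\le\min(1,L^{-2})$. By Lemma A.2, it is enough to show that the $i$th summand in (14) is $O(\mathcal E)$. Throughout, $|\lambda|\le L$.

*Step 1: the response to one observation.* Let $\Phi(\lambda)$ be the maximum of (10) when $\omega_iS(v_i)$ is replaced by $\lambda v_i$. Then $w=\Phi'$ is the $i$th coordinate of the maximizer. Strong concavity gives $0\le w'\le h_i/(tA)\le C\kappa$. Put

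$$u=w(0),\qquad I=[w(-L),w(L)],\qquad o=w(L)-w(-L)\le C\kappa .$$

The pair $(w,\zeta)$ is independent of $(e_i,\omega_i)$. The first-order condition gives $\hat v_i=w(\omega_is(\hat v_i))\in I$.

Let $z=\zeta/\kappa^{1/2}\sim N(0,1)$. Adding $\lambda v_i$ amounts to shifting $\xi'$ by $\lambda$ times the $i$th column of $P$. Thus

$$w(\lambda)=W(z+\lambda\kappa^{1/2}),\qquad\hat v_i=\hat W(z),$$

where $W$ and $\hat W$ are nondecreasing Lipschitz functions independent of $z$. The first-order condition, applied at each value of $z$, yields

$$\hat W(y-L\kappa^{1/2})\le W(y)\le\hat W(y+L\kappa^{1/2}).\tag{15}$$

Split the line into unit intervals, use (15), and integrate by parts:

$$\begin{aligned}
E\{w'(\lambda)(1+z^2)\}&\le C\kappa^{1/2}E\sum_{j\in\mathbb Z}e^{-2j^2/5}\{W(j+1)-W(j)\}\\
&\le C\kappa^{1/2}E\int e^{-y^2/3}d\hat W(y)=C\kappa^{1/2}E(\hat v_i\,ze^{z^2/6}).
\end{aligned}$$

Since $G_i$ is independent of $z$, we may replace $\hat v_i$ by $\hat v_i-G_i$. The Cauchy–Schwarz inequality then bounds the last expression by $C\kappa^{1/2}\{(h_it)^{1/2}+R\}$. Multiplied by $\kappa$, this is $O(\mathcal E)$. Integration over $\lambda$ gives the same bound with $o$ in place of $w'(\lambda)$. In particular $Eo^2\le C\kappa Eo\le C\mathcal E$, and so

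$$E(u-\Gamma_i)^2\le C\mathcal E,\qquad(\kappa+\epsilon_i)Eu^2\le C\mathcal E,\qquad E\min(u^2,u^4)\le C\mathcal E.\tag{16}$$

Combining these estimates,

$$E\big[\{w'(\lambda)+o\}(\kappa+\zeta^2+o+u^2)\big]\le C\mathcal E.\tag{17}$$

*Step 2: the mean response is linear.* Let $H_3(v)=\int_0^v(\Pi x)^2dx$. We claim that

$$|E\{u(\zeta^2-\kappa)\}|+|E\{H(u)\zeta\}|+|EH_3(u)|\le C\mathcal E.\tag{18}$$

All three expectations vanish when $u$ is replaced by $\Gamma_i$, because $(\Gamma_i,\zeta)$ is centred Gaussian and the functions are odd. It remains to bound the cost of this replacement.

For the first expectation, the cost is at most $E(o|\zeta^2-\kappa|)+C\kappa R\le C\mathcal E$. For the other two, put $x=u-\Gamma_i$. Then

$$\begin{aligned}
|H(u)-H(\Gamma_i)|\,|\zeta|&\le|\Gamma_i\zeta x|+\min(x^2,|x|)|\zeta|\le\Gamma_i^2\zeta^2+3x^2+\zeta^21\{|\zeta|>1\},\\
|H_3(u)-H_3(\Gamma_i)|&\le C(\Gamma_i^4+x^2).
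\end{aligned}$$

We have $E\Gamma_i^2\zeta^2\le Ch_i\kappa$, and (9) gives $E\zeta^21\{|\zeta|>1\}\le Ch_i^2$. Together with (16), this proves (18).

Let $\phi_1(\lambda)=Ew(\lambda)$ and $\phi_2(\lambda)=EH(w(\lambda))$. Gaussian integration by parts gives

$$\phi_1'(\lambda)=E\{w(\lambda)\zeta\},\qquad\phi_1''(0)=E\{u(\zeta^2-\kappa)\},\qquad\phi_1'''(\lambda)=E\{w'(\lambda)(\zeta^2-\kappa)\},$$

$$\phi_2'(0)=E\{H(u)\zeta\},\qquad\phi_2''(\lambda)=E\{\Pi(w(\lambda))w'(\lambda)\zeta\}.$$

By (17) and (18), the last four quantities are $O(\mathcal E)$. Also $H(w(\lambda))-H(u)=\Pi(u)(w(\lambda)-u)+O(o^2)$. With $\alpha=E(u\zeta)=Ew'(0)\le C\kappa$, we conclude that, uniformly in $\lambda$,

$$E\{w(\lambda)-u\}=\alpha\lambda+O(\mathcal E),\qquad E\{w(\lambda)\zeta\}=\alpha+O(\mathcal E),\qquad E\{\Pi(u)(w(\lambda)-u)\}=O(\mathcal E).\tag{19}$$

*Step 3: restoring the observation.* Let $v^+=w(s(v^+))$ be the $i$th fitted value when $\omega_i=1$. Let $E_i$ denote expectation over $e_i$. The oscillation $\bar o$ of $s$ on $I$ satisfies $E_i\bar o\le Co$.

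We have $|v^+-w(s(u))|\le C\kappa\bar o$. Also, $w$ has variation $o$ on $[-L,L]$. Hence (8) gives

$$E_iv^+=E_iw(s(0))+O\{(\kappa+|u|)o\}.$$

Multiply this by $\zeta$ or by $\Pi(u)$, and apply (17) and (19). The result is $E(v^+\zeta)=\alpha+O(\mathcal E)$ and $EH(v^+)=EH(u)+O(\mathcal E)$. Since $\hat v_i$ equals $v^+$ or $u$ according to the value of $\omega_i$,

$$E(\hat v_i\zeta)=\alpha+O(\mathcal E),\qquad EH(\hat v_i)=EH(u)+O(\mathcal E).\tag{20}$$

Next put $\Xi(\lambda)=\Phi(\lambda)-\Phi(0)-u\lambda$, so that $\Xi'=w-u$ and $|\Xi'|\le o$. Then

$$T^+-T^-=S(v^+)-s(v^+)(v^+-u)+\Xi(s(v^+))=S(u)+\Xi(s(u))+O(o\bar o).$$

By (8), for a bounded constant $c_6$ and a nonrandom measure $\mathsf m$ of bounded mass on $[-L,L]$,

$$\begin{aligned}
E_iS(u)&=-AH(u)+c_6H_3(u)+O\{\min(u^2,u^4)+\epsilon_iu^2\},\\
E_i\Xi(s(u))&=E_i\Xi(s(0))-\Pi(u)\int\{w(\lambda)-u\}\,\mathsf m(d\lambda)+O(ou^2).
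\end{aligned}$$

By (19), $E\Xi(\lambda)=\alpha\lambda^2/2+O(\mathcal E)$. Also $Es(0)^2=\sigma^2+O(\epsilon_i)$ and $\alpha\epsilon_i\le C\mathcal E$. Using (16)–(19), we obtain

$$E(T^+-T^-)=\sigma^2\alpha/2-AEH(u)+O(\mathcal E).$$

Together with (20), this shows that the $i$th summand in (14) is $O(\mathcal E)$. ∎

**Lemma A.4.** *Let $s^0=(s_i(0))_i$ and $Q=\|Ps^0\|^2/(2A)$. Then $\mathrm{Var}(T_\delta-Q)\le Ck\delta^{1/2}$.*

**Proof.** Take $t=\delta$, so that every $\omega_i=1$, and keep the notation of the last proof. Lemma A.2 gives

$$E\|\hat v-G\|^2\le Ck\delta,\qquad E\|\hat v\|^2=\frac{k_0\sigma^2}{A^2}+O(k\delta^{1/2}),\qquad\sum_iE\hat v_i^2(|\Pi\hat v_i|+\epsilon_i)\le Ck\delta^{1/2}.\tag{21}$$

*Step 1: linearization in mean square.* Put $\beta_i(v)=v\{s_i(0)-s_i(v)\}$. This function increases with $|v|$ on each half-line. Its mean $\bar\beta_i(v)$ satisfies $|\bar\beta_i'(v)|\le C|\Pi v|$.

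The point of $I$ nearest to zero lies between $0$ and $\hat v_i$, and it is independent of $e_i$. With $\Theta(v)=\int_0^v|\Pi x|\,dx$, it follows that

$$E\beta_i(\hat v_i)\ge E\bar\beta_i(\hat v_i)-CE\{\Theta(w(L))-\Theta(w(-L))\}.$$

By (15) and a Gaussian shift, the last expectation is at most

$$E\{\Theta(\hat W(z+2L\kappa^{1/2}))-\Theta(\hat W(z-2L\kappa^{1/2}))\}=E\{\Theta(\hat v_i)\varsigma_i\},\qquad\varsigma_i=2e^{-2L^2\kappa}\sinh(2L\zeta).$$

Here $E\varsigma_i=0$, $E\varsigma_i^4\le C(h_i/\delta)^2$, and $\varsigma_i$ is independent of $G_i$. With $x_i=\hat v_i-G_i$, we have $|\Theta(\hat v_i)-\Theta(G_i)|\le|G_ix_i|+|x_i|^{3/2}$. Hölder's inequality gives

$$\sum_iE\{\Theta(\hat v_i)\varsigma_i\}\le Ck\delta^{1/2}+C(k\delta)^{3/4}(kh/\delta^2)^{1/4}\le Ck\delta^{1/2}.$$

The first-order condition for $\hat v$ implies

$$\langle\hat v,s^0\rangle\ge\sum_i\{\beta_i(\hat v_i)+K\hat v_i(\hat v_i-\Pi\hat v_i)\}-\langle\xi,\hat v\rangle .$$

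Also $\bar\beta_i(v)+Kv(v-\Pi v)\ge Av^2-Cv^2(|\Pi v|+\epsilon_i)$. Hence (21) gives

$$E\langle\hat v,s^0\rangle\ge AE\|\hat v\|^2-Ck\delta^{1/2}.$$

Since $E\|Ps^0\|^2=k_0\sigma^2+O(kh)$, the vector $\tilde v=Ps^0/A$ satisfies

$$E\|\hat v-\tilde v\|^2\le Ck\delta^{1/2}.\tag{22}$$

*Step 2: the variance.* Let a star indicate that $e_i$ has been replaced by an independent copy. Evaluating the starred criterion at $\hat v$ and using concavity,

$$T_\delta-T_\delta^*\le S_i(\hat v_i)-S_i^*(\hat v_i)\le\{s_i(0)-s_i^*(0)\}\hat v_i+\beta_i^*(\hat v_i).$$

Directly, $Q^*-Q=\{s_i^*(0)-s_i(0)\}\tilde v_i+O(h_i)$. Therefore

$$\{(T_\delta-Q)-(T_\delta^*-Q^*)\}_+\le C|\hat v_i-\tilde v_i|+\beta_i^*(\hat v_i)+Ch_i .$$

The function $\beta_i^*$ is independent of $\hat v$, and $E\beta_i^*(v)^2\le Cv^2|\Pi v|$. By (21) and (22), the Efron–Stein sum over $i$ is at most $Ck\delta^{1/2}$. By the Poincaré inequality, the variance due to $\xi$ is at most $\sigma^2\delta E\|\hat v\|^2\le Ck\delta$. ∎

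**Proof of Lemma A.1.** Put $\Delta=k\ell+k^{1/2}\ell^{1/4}$.

The coordinates of $s^0-\psi(e)$ are independent, centred and bounded, with absolute means at most $C|d_i|$. Treat the diagonal and off-diagonal terms of the quadratic forms separately, and use $\sum_jP_{ij}^2=h_i$. This gives

$$E\big|\|Ps^0\|^2-\|P\psi(e)\|^2\big|\le C\{kh+(kh)^{1/2}\}.$$

With Lemmas A.3 and A.4, it follows that

$$E\big|2AT_\delta-\|P\psi(e)\|^2\big|\le C\Delta.\tag{23}$$

It remains to compare $T$ with $T_\delta$. Let $\mathcal G$ be the criterion in (7). It equals $\sum_i S_i(v_i)$ on the cube $\max_i|v_i|<\eta$. By Lemma A.2, the maximizers $\hat v$ of $\mathcal G_\delta$ and $v^\circ$ of $\mathcal G^\circ$ both lie in this cube, except on an event of probability at most $C(h+kh^2)$.

When $\hat v$ is in the cube,

$$T\ge\mathcal G(\hat v)\ge T_\delta-\langle\xi,\hat v\rangle .$$

Write $\hat v=G+(\hat v-G)$ and use the symmetry of $\xi'$ and $\xi''$. Then $E|\langle\xi,\hat v\rangle|\le C\{(k\delta)^{1/2}+k\delta\}\le C\Delta$. With (23) and Markov's inequality, this proves the lower tail bound.

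When $v^\circ$ is in the cube, it is a local maximizer of the concave function $\mathcal G+\langle\xi,\cdot\rangle$, and hence a global one. Let $v^\dagger$ be a maximizer of $\mathcal G$ chosen as a measurable function of $e$. Then

$$T+\langle\xi,v^\dagger\rangle\le\mathcal G^\circ(v^\circ)\le T_\delta+\delta A\|v^\circ\|^2/2,$$

and $\delta E\|v^\circ\|^2\le C\Delta$ by Lemma A.2. Given $e$, the event $\langle\xi,v^\dagger\rangle\ge0$ has probability at least $1/2$. Since $T$ and $\psi(e)$ depend only on $e$, restricting to this event costs at most a factor 2. The upper tail bound now follows from (23). ∎

### A.3. Proofs of Theorems

#### A.3.1. Proof of Theorem 2.1

By translation we may take $\mu=0$. The leverages of $V_0$ do not exceed those of $V$. Lemma A.1 with $d=0$, applied to $U=V$ and to $U=V_0$, gives (3).

Let $\mathsf Q=P_V-P_0$, a projection of rank $r$ whose diagonal entries are at most $h$. By passing to subsequences, we may assume that $r$ is constant or that $r\to\infty$.

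If $r$ is constant, the Lindeberg theorem gives $\sigma^{-2}\|\mathsf Q\psi(e)\|^2\to_D\chi^2_r$.

If $r\to\infty$, the diagonal part of this quadratic form equals $r+O_p\{(rh)^{1/2}\}$. The off-diagonal part has variance $2r\{1+O(h)\}$, and its matrix has operator norm at most 1. A zero-diagonal quadratic form in bounded i.i.d. centred variables is asymptotically normal whenever its operator norm is negligible relative to its Frobenius norm (de Jong (1987)).

In both cases the remainder in (3) is $o_p(r^{1/2})$, and (4) follows. ∎

#### A.3.2. Proof of Theorem 2.2

We may take $\mu=d\ne0$. Let

$$M(x)=E\{\rho(e_1+x)-\rho(e_1)\}=Ax^2/2+O(|x|^3),$$

and let $U$ be $V$ or $V_0$. On the ball $\{v\in U:\|v\|\le3\|d\|\}$ we have $\max_i|v_i|\le3h^{1/2}\|d\|\to0$. Hence, uniformly on this ball,

$$\sum_iM(d_i-v_i)=\{A/2+o(1)\}\|d-v\|^2 .$$

This convex function therefore has a minimizer $v_U$ in the interior of the ball. Put $d^U=d-v_U$. Then $(\Psi(d_i^U))_i$ is orthogonal to $U$, $\|d^U\|\le4\|d\|$, and $\max_i|d_i^U|\to0$. Moreover,

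$$\sum_i\{\rho(e_i+d_i^U)-\rho(e_i)\}=\sum_iM(d_i^U)+O_p(\|d\|)=\frac A2\,\mathrm{dist}(d,U)^2+o_p(k^{1/2}).$$

By the orthogonality, $\mathcal D(U)=\sum_i\rho(e_i+d_i^U)-T$, where $T$ is defined by (7) with the vector $d^U$.

Condition (6) holds with $h$ replaced by $h_*=h+4(h/k)^{1/2}\|d\|$. Our assumptions give $k^{1/2}h_*\log k\to0$, and hence $h_*\log(1/h_*)=o(k^{-1/2})$. Lemma A.1 now yields

$$\Lambda=\sigma^{-2}\|\mathsf Q\psi(e)\|^2+A^2\sigma^{-2}\|\mathsf Qd\|^2+o_p(k^{1/2}).$$

The limit of the first term was found in A.3.1, and (5) follows. ∎

#### A.3.3. Proof of Theorem 2.3

Write $m=2j$. The order statistics of one block satisfy $Ee_{(i)}=2i/(m+1)-1$. The block contributes

$$2\Big\{\sum_i|e_i|-\sum_{i=1}^j(e_{(j+i)}-e_{(i)})\Big\}$$

to $\Lambda$, and this has mean $m/(m+1)$. By convexity, the contribution lies between $0$ and $2|e_{(j)}\sum_i\mathrm{sign}(e_i)|$, so all its moments are bounded in $m$. It converges in law to $\chi_1^2$, by Theorem 2.1 with $k=1$. Lyapunov's theorem gives (i).

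The same block contributes

$$\frac m2\big(e_{(j)}^2+e_{(j+1)}^2\big)+\frac m2\big(e_{(j+1)}-e_{(j)}\big)\big|e_{(j)}+e_{(j+1)}\big|$$

to $\|\hat v\|^2$. The first term has mean $m/(m+1)$, by the moments of the beta distribution. The variables $m(e_{(j+1)}-e_{(j)})$ and $m^{1/2}|e_{(j)}+e_{(j+1)}|$ each converge in law to an almost surely positive limit. Hence the second term has mean at least $cm^{-1/2}$.

It follows that $E\|\hat v\|^2-q\ge c'qm^{-1/2}$ for large $m$, while $\mathrm{Var}\|\hat v\|^2=O(q)$. Since $q/m\to\infty$, Chebyshev's inequality gives (ii). ∎

#### A.3.4. Proof of Proposition 3.1

In fixed dimension the null fit differs from $\mu$ by $O_p(1)$ in Euclidean norm (Bai, Rao and Wu (1992)). Thus, for large $C$, we have $\max_i|\hat e_i-e_i|\le Cn^{-1/2}$ with probability as close to one as we wish.

On this event, monotonicity of $\psi$ places $\hat A$ between the two variables

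$$(2nb)^{-1}\sum_i\{\psi(e_i+b_\pm)-\psi(e_i-b_\pm)\},\qquad b_\pm=b\pm Cn^{-1/2}.$$

These have mean $A+O(b^2+n^{-1/2}/b)$ and variance $O\{(nb)^{-1}\}$. So $\hat A-A=O_p(n^{-1/3})$.

On the same event,

$$|\psi(\hat e_i)^2-\psi(e_i)^2|\le L\{\psi(e_i+Cn^{-1/2})-\psi(e_i-Cn^{-1/2})\},$$

so $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. Finally, $r^3/n^2\le kh^2\to0$, so both errors are $o_p(r^{-1/2})$. As $\Lambda=O_p(r)$, the substitution changes $\Lambda$ by $o_p(r^{1/2})$. ∎
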